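\documentclass[12pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.2cm]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{assumptions}{Assumptions}[section]
\newtheorem{remarks}{Remarks}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\G}{\mathcal{G}}
\newcommand{\proofof}[1]{\bigskip\noindent\textbf{\textit{Proof of #1}}\par\nopagebreak\smallskip}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{GARCH-extended models: a short proof of the asymptotic normality of the quasi-maximum likelihood estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of the theorem of Nana, Korn and Erlwein-Sayer that the Gaussian quasi-maximum likelihood estimator is consistent and asymptotically normal in a general family of GARCH(1,1) models with an exogenous variable. The starting value changes the unnormalized log-likelihood by a uniformly convergent series of continuous functions. This single fact suffices for both conclusions, so the observed likelihood is never differentiated. Four of the original conditions are dropped, and consistency holds almost surely. A counterexample shows that the original non-degeneracy condition must be read as a condition on the transformed exogenous variable.
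\end{abstract}

\section{Introduction/Motivation}

GARCH-extended (GARCHX) models add an exogenous variable to the volatility equation of \cite{Engle} and \cite{Boll}. \cite{NKE}, cited below as NKE, study a general family of such models of order $(1,1)$. Their main theorem (Proposition 5.2, with the consistency statement in Proposition 5.1) says that the quasi-maximum likelihood estimator (QMLE) is asymptotically normal. Related results under other assumptions are due to \cite{HK}, \cite{FT} and \cite{DK}.

Two likelihoods occur in such a theorem. The unobserved one uses the infinite past and has stationary terms, while the observed one is started at time $0$. The usual proofs rest on the score equation, so they must compare derivatives of the two likelihoods. NKE follow \cite{FZ} in this. They use ten lemmas, the last of which splits the differences of the scores and Hessians into ten sums. The most economical general method we know is that of \cite{SM}. It sets up further recurrence equations for the derivatives of the volatility, controls the starting value in them by a perturbation theorem, and applies a uniform ergodic theorem to the Hessian. Recent work still bounds the initialization errors of the score and Hessian \citep{LCXJ}, or treats the unobserved estimator first and then transfers the result \citep{FV}.

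We show that no comparison of derivatives is needed. The difference of the two unnormalized log-likelihoods converges uniformly to a continuous function of the parameter. It is therefore bounded, which is enough for consistency. It is also asymptotically constant on shrinking neighborhoods of the true value, and a constant does not move a maximizer. This is enough for asymptotic normality, provided that one compares values of the likelihood instead of solving the score equation. The resulting proof has three short lemmas. It uses no recursion for derivatives, no second derivative of the volatility and no uniform law of large numbers.

Several ingredients are known. Summable bounds for the effect of the starting value appear in \cite{BHK} and \cite{SM}, and our localization in the parameter follows \citet[proof of Theorem 2]{Wint}. The consistency argument is that of \cite{Wald}. Completing the square is the device of \citet[Chapter VII]{Pollard} and \citet[proof of Theorem 5.23]{vdV}. That starting values drop out of local likelihood ratios is familiar from work on local asymptotic normality, such as \cite{DrK}. Our contribution is the observation that continuity of the summed error replaces all the derivative estimates. We have not seen it used for this purpose before.

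Section 2 introduces the model and Section 3 its stationary solution. Section 4 states the theorem and the lemmas. Section 5 contains two examples and Section 6 concludes. The proofs are in the appendix.

\section{Model}

Fix $\delta>0$ and non-negative measurable functions $g,u,c$. For $t\in\mathbb{Z}$ the model is
\begin{equation}
R_t=\sigma_t\varepsilon_t,\qquad
\sigma_t^{\delta}=g(\varepsilon_{t-1})+u(x_{t-1})+c(\varepsilon_{t-1})\sigma_{t-1}^{\delta},
\label{model}
\end{equation}
where the functions are such that $\sigma_t>0$ almost surely (a.s.). With $h_t=\sigma_t^\delta$, $a_t=g(\varepsilon_t)+u(x_t)$ and $c_t=c(\varepsilon_t)$, the recursion becomes $h_{t+1}=a_t+c_th_t$.

\begin{assumption}\label{A0}
The $\varepsilon_t$ are i.i.d.\ with $E\varepsilon_t=0$ and $E\varepsilon_t^2=1$. The process $\{x_t\}_t$ is stationary and ergodic, and the two processes are independent.
\end{assumption}

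This assumption is in force throughout. Let $\G_t$ be generated by $\{\varepsilon_s\}_{s\le t}$ and the \emph{whole} process $\{x_s\}_{s\in\mathbb{Z}}$. Then $\varepsilon_t$ is independent of $\G_{t-1}$. We use three classical results.
\begin{itemize}
\item The product of a mixing system and an ergodic system is ergodic \citep[Section 2.6]{Petersen}. Hence $\{(\varepsilon_t,x_t)\}_t$ is stationary and ergodic, and so is every sequence obtained by applying a fixed measurable function to its shifts.
\item The ergodic theorem: if $\{Z_t\}_t$ is stationary and ergodic with $EZ_0^+<\infty$, then $n^{-1}\sum_{t=1}^nZ_t\to EZ_0\in[-\infty,\infty)$ a.s.
\item The central limit theorem of \cite{Bill}, in its Cram\'er--Wold form: for stationary, ergodic, square-integrable martingale differences $Z_t$, the vector $n^{-1/2}\sum_{t=1}^nZ_t$ converges in distribution to $\mathcal{N}(0,EZ_0Z_0')$.
\end{itemize}

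\section{Stationarity, Ergodicity and Existence of Moments}

The stationarity condition of NKE is that, for some $\alpha\in(0,1]$,
\begin{equation}
E|\varepsilon_0|^{\alpha\delta}<\infty,\qquad Ea_0^\alpha<\infty,\qquad Ec_0^\alpha<1.
\label{stat}
\end{equation}
The next statement recovers their Propositions 3.1 and 3.3 by the standard series argument for random difference equations \citep[see][]{Vervaat}. Only the first part is needed later.

\begin{proposition}\label{Pstat}
Assume \eqref{stat}.
\begin{enumerate}
\item The series
\begin{equation}
h_t=\sum_{k\ge0}c_{t-1}\cdots c_{t-k}\,a_{t-1-k}
\label{series}
\end{equation}
converges a.s.\ and gives a stationary ergodic solution of \eqref{model}, with $Eh_t^\alpha$ and $E|R_t|^{\alpha\delta}$ finite. It is the only solution of the recursion that is bounded in probability.
\item Let $m\ge1$, $E|\varepsilon_0|^{m\delta}<\infty$ and $Ea_0^m<\infty$. Then $E|R_t|^{m\delta}<\infty$ if and only if $Ec_0^m<1$.
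\end{enumerate}
\end{proposition}

\section{Asymptotic Theory}

\subsection{Rewriting the model}

As in NKE, the parameter is $\theta=(\omega,\lambda,\theta^{(1)},\theta^{(2)})$ and ranges over a subset $\Theta$ of a Euclidean space. Put $w_t=u_1(x_t)$ and
\[
g(e;\theta)=\omega+g_1(e;\theta^{(1)}),\qquad
a_t(\theta)=g(\varepsilon_t;\theta)+\lambda w_t,\qquad
c_t(\theta)=c(\varepsilon_t;\theta).
\]
Here $g_1,u_1,c,\lambda$ are non-negative, and $c$ depends on $\theta$ only through $\theta^{(2)}$. The unobserved volatility $h_t(\theta)=\sigma_t^\delta(\theta)$ is the series \eqref{series} with these coefficients, so it is $\G_{t-1}$-measurable. The returns are $R_t=\sigma_t(\theta_0)\varepsilon_t$.

The observed volatility $\tilde h_t(\theta)=\tilde\sigma_t^\delta(\theta)$ obeys the same recursion but starts from $\tilde h_0(\theta)$. NKE take $\tilde h_0(\theta)=\omega$. We allow any non-negative continuous function of $\theta$, which may be random. Set
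\[
\ell_t(\theta)=-\log\sigma_t^2(\theta)-\frac{R_t^2}{\sigma_t^2(\theta)},\qquad
L_n(\theta)=\frac1n\sum_{t=1}^n\ell_t(\theta),
\]
and define $\tilde\ell_t$ and $\tilde L_n$ in the same way from $\tilde\sigma_t$. The QMLE $\hat\theta_n$ is any measurable maximizer of $\tilde L_n$ over $\Theta$. Maximizers of $L_n$ are covered by the choice $\tilde h_0=h_0$.

\subsection{Consistency of the QMLE}

\begin{assumptions}\label{A1}
\mbox{}
\begin{enumerate}
\item $\Theta$ is compact and contains $\theta_0$. Every $\theta\in\Theta$ satisfies $\omega\ge\underline\omega>0$ and \eqref{stat}, where $\alpha$ may depend on $\theta$.
\item $g$ and $c$ are continuous in $\theta$. If $g(\varepsilon_0;\theta)=g(\varepsilon_0;\theta_0)$ a.s., then $(\omega,\theta^{(1)})=(\omega_0,\theta_0^{(1)})$. If $c(\varepsilon_0;\theta)=c(\varepsilon_0;\theta_0)$ a.s., then $\theta^{(2)}=\theta_0^{(2)}$.
\item There are finitely many $\theta_i^*\in\Theta$ such that $g(\varepsilon_0;\theta)\le\max_ig(\varepsilon_0;\theta_i^*)$ and $c(\varepsilon_0;\theta)\le\max_ic(\varepsilon_0;\theta_i^*)$ on $\Theta$.
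\item $w_{t+1}$ is not a.s.\ equal to an affine function of $w_t$.
\end{enumerate}
\end{assumptions}

\begin{remarks}\normalfont
\mbox{}
\begin{itemize}
\item Items 1--3 are items 1, 3 and 4 of Assumptions 5.1 in NKE. Their condition $E\sigma_t^2(\theta_0)<\infty$ is not needed.
\item In place of item 4, NKE ask that $u_1$ be non-constant and that $x_t$ be non-degenerate given the past. What their proof uses is that $w_t=u_1(x_t)$ is non-degenerate given the past, and this implies item 4.
\item Item 4 can fail only if $w_{t+2}=w_t$ a.s. Indeed, if $w_{t+1}=p+qw_t$, then each increment of $w_t$ is $q$ times the previous one. By stationarity, either the increments vanish or $q=-1$. The literal wording of NKE admits this periodic case, but Section \ref{counter} shows that the theorem can then be false.
\end{itemize}
\end{remarks}

\begin{proposition}\label{Pcons}
Let Assumptions \ref{A1} hold, and suppose that $\lambda_0>0$ or that $\sigma_t(\theta_0)$ is not a.s.\ constant. Then $\hat\theta_n\to\theta_0$ a.s.
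\end{proposition}

The proviso is automatic when $\theta_0$ is an interior point, so it does not restrict the main theorem. It is missing from Proposition 5.1 of NKE but cannot be omitted: for $g=\omega$, $c=\beta$ and $\lambda_0=0$, only $\omega_0/(1-\beta_0)$ is identified.

The proof uses two lemmas, both under the assumptions of the proposition. The first is our only estimate involving the starting value.

\begin{lemma}\label{Lstart}
Almost surely, every $h_t$ is continuous on $\Theta$, and $D_n:=n(\tilde L_n-L_n)$ converges uniformly on $\Theta$ to a continuous function $D$.
\end{lemma}

\begin{lemma}\label{Lident}
If $h_t(\theta)=h_t(\theta_0)$ a.s., then $\theta=\theta_0$.
\end{lemma}

\subsection{Asymptotic normality of the QMLE}

We write $\nabla$ for the gradient in $\theta$.

\begin{assumptions}\label{A2}
\mbox{}
\begin{enumerate}
\item $\theta_0$ lies in the interior of $\Theta$.
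\item $\kappa=E\varepsilon_0^4<\infty$.
\item $E|\nabla^2\ell_t(\theta_0)|<\infty$, and $E\sup_{\theta\in V}|\partial^3\ell_t(\theta)/\partial\theta_i\partial\theta_j\partial\theta_k|<\infty$ for all $i,j,k$ and some neighborhood $V$ of $\theta_0$.
\item The matrix $A=E\big[h_t(\theta_0)^{-2}\,\nabla h_t(\theta_0)\nabla h_t(\theta_0)'\big]$ exists and is invertible.
\end{enumerate}
\end{assumptions}

\begin{remarks}\normalfont
\mbox{}
\begin{itemize}
\item These are items 1, 2, 6 and 7 of Assumptions 5.2 in NKE. As there, the derivatives named are understood to exist. Their items 3--5, on the derivatives of $g$ and $c$, are not used.
\item Under those three items the existence of $\nabla h_t$ is in any case immediate. They give the local suprema of $|\nabla a_t|$ and $|\nabla c_t|$ a moment of small order $s$. In the notation of the proof of Lemma \ref{Lstart}, the product rule then bounds the $s$-th moment of the supremum of the gradient of the $k$-th term of \eqref{series} by $O(k\rho^{k-1})$. So the differentiated series converges uniformly near $\theta_0$.
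\end{itemize}
\end{remarks}

The main theorem is the following.

\begin{proposition}\label{Pnorm}
Under Assumptions \ref{A1} and \ref{A2}, $\hat\theta_n\to\theta_0$ a.s.\ and
\[
\sqrt n(\hat\theta_n-\theta_0)\longrightarrow
\mathcal{N}\Big(0,\ \frac{\delta^2}{4}(\kappa-1)A^{-1}\Big)\quad\text{in distribution.}
\]
\end{proposition}

It needs one more lemma, under the same assumptions. Put
\[
d_t=\nabla\log\sigma_t^2(\theta_0),\qquad
J=Ed_td_t'=\frac{4}{\delta^2}A,\qquad
z_n=J^{-1}\frac1{\sqrt n}\sum_{t=1}^n(\varepsilon_t^2-1)d_t .
\]

\begin{lemma}\label{Lquad}
Almost surely, for every sequence of vectors $v_n=o(\sqrt n)$,
\[
n\big[\tilde L_n(\theta_0+v_n/\sqrt n)-\tilde L_n(\theta_0)\big]
=v_n'Jz_n-\tfrac12v_n'Jv_n+o(1+|v_n|^2).
\]
\end{lemma}

\section{Examples}

Neither example is used in the proofs.

\subsection{A periodic exogenous term}\label{counter}

This example shows that non-degeneracy of $x_t$ cannot replace item 4 of Assumptions \ref{A1}. Let $\delta=2$ and $\varepsilon_t\sim\mathcal{N}(0,1)$. Let $w_t$ alternate between $1$ and $3$ with a fair random phase, and let $x_t=\pm w_t$ with independent fair signs. Then $\{x_t\}_t$ is stationary, ergodic and non-degenerate given the past. Take $u_1(x)=|x|$, $g=\omega$ and
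\[
c(e;\theta)=\beta+(\beta-\tfrac14)(\beta-\tfrac12)\sin e,\qquad
\theta=(\omega,\lambda,\beta)\in[1,12]\times[1,7]\times[\tfrac15,\tfrac35].
\]
Here $0<c<2/3$, $Ec_t(\theta)=\beta$, and $\partial c/\partial\beta$ is positive and affine in $\beta$. This gives the stationarity, injectivity and domination conditions of NKE. Their moment conditions hold because $h_t\ge1$, and $h_t$ and each of its derivatives are bounded by constants.

Consider the interior points $(11,5,\frac14)$ and $(2,6,\frac12)$. At either point, $v'Av=0$ gives $v'\nabla h_t=0$ for all $t$. Differentiating the recursion then yields
\[
v_1+v_2w_t+v_3(1\mp\tfrac14\sin\varepsilon_t)h_t=0 .
\]
This forces $v_3=0$ and then $v_1=v_2=0$, so $A$ is invertible. Thus both points satisfy all the hypotheses of NKE as literally worded. But substitution in the recursion shows that both give $h_t=36-4w_t$. They generate the same data, so no estimator is consistent at both.

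\subsection{The asymmetric power model}

In the general setting of NKE, $h_t(\theta)$ is driven by the innovations. In their apARCH example they drive it by the returns, taking
\[
a_t(\theta)=\omega+\lambda w_t+\alpha_1(|R_t|-\eta_1R_t)^\delta,\qquad c_t(\theta)=\beta_1<1 .
\]
Our proofs cover this version too, with Assumptions \ref{A2} referring to its likelihood. Lemma \ref{Lstart} needs only that $a_t$ is stationary, continuous, $\G_t$-measurable and at least $\underline\omega$, and that $\sup_\Theta a_t$ has a moment of positive order. In Lemma \ref{Lident}, substituting $R_t=h_t(\theta_0)^{1/\delta}\varepsilon_t$ leads to the same equation \eqref{diff}, with $c(e;\theta)=\beta_1+\alpha_1(|e|-\eta_1e)^\delta$. The remaining proofs do not use the recursion.

\section{Conclusion and Outlook}

One uniformly convergent series accounts for the starting value in both consistency and asymptotic normality. The argument should carry over to other recursively computed likelihoods whose initialization errors are continuous and uniformly summable. As in NKE, items 3 and 4 of Assumptions \ref{A2} are hypotheses of the theorem. Checking them in a particular model is a separate task, which this note does not shorten.

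\section{Appendix}

We often use $(\sum_kb_k)^s\le\sum_kb_k^s$, valid for $b_k\ge0$ and $0<s\le1$. In particular, for random variables $B_k\ge0$ and such $s$,
\begin{equation}
\sum_kEB_k^s<\infty\quad\Longrightarrow\quad E\Big(\sum_kB_k\Big)^s<\infty
\quad\Longrightarrow\quad\sum_kB_k<\infty\ \text{ a.s.}
\label{sum}
\end{equation}

\proofof{Proposition \ref{Pstat}}

By independence, the $k$-th term $B_k$ of \eqref{series} has $EB_k^p=(Ec_0^p)^kEa_0^p$ for every $p>0$. Hence \eqref{sum} gives convergence and $Eh_t^\alpha<\infty$. The sum solves the recursion and is a fixed function of the shifts of $\{(\varepsilon_t,x_t)\}_t$, so it is stationary and ergodic. Also $E|R_t|^{p\delta}=Eh_t^p\,E|\varepsilon_0|^{p\delta}$. If $h_t^*$ is another solution bounded in probability, then
\[
h_t^*-h_t=c_{t-1}\cdots c_{t-k}(h^*_{t-k}-h_{t-k})\longrightarrow0
\]
in probability as $k\to\infty$, so $h_t^*=h_t$ a.s.

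For the second part, superadditivity of $b\mapsto b^m$ and Minkowski's inequality give
\[
\sum_kEB_k^m\le Eh_t^m\le\Big(\sum_k(EB_k^m)^{1/m}\Big)^m .
\]
Since $0<Ea_0^m<\infty$, each bound is finite exactly when $Ec_0^m<1$. \done

\proofof{Lemma \ref{Lstart}}

By compactness it suffices to work in a neighborhood of an arbitrary $\theta\in\Theta$. Apply \eqref{stat} at the points $\theta_i^*$ and at a point where $\lambda$ is largest. This shows that $\sup_\Theta a_0$ and $\sup_\Theta c_0$ have a finite moment of order $s$ for all small $s\in(0,1]$. So does $R_0^2$, by Proposition \ref{Pstat}. By Jensen's inequality, also $Ec_0(\theta)^s<1$ for all small $s$. Fix such an $s$. By dominated convergence, $\theta$ has a neighborhood $U$ in $\Theta$ with
\[
\rho:=E\|c_0\|^s<1,\qquad\text{where }\|\cdot\|=\sup_U|\cdot| .
\]
The norm of the $k$-th term of \eqref{series} has $s$-th moment at most $\rho^kE\|a_0\|^s$. By \eqref{sum} the series a.s.\ converges uniformly on $U$, so $h_t$ is continuous and bounded there.

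For $t\ge1$ we have $h_t,\tilde h_t\ge\underline\omega$ and $\tilde h_t-h_t=c_0\cdots c_{t-1}(\tilde h_0-h_0)$. On $[\underline\omega,\infty)$ the function $h\mapsto-\frac2\delta\log h-R_t^2h^{-2/\delta}$ has Lipschitz constant at most $K(1+R_t^2)$, with $K=K(\delta,\underline\omega)$. Therefore
\[
\|\tilde\ell_t-\ell_t\|\le K\|\tilde h_0-h_0\|\,B_t,\qquad
B_t=(1+R_t^2)\|c_0\|\cdots\|c_{t-1}\| .
\]
The Cauchy--Schwarz inequality gives $EB_t^{s/2}\le\{E(1+R_0^2)^s\}^{1/2}\rho^{t/2}$, so $\sum_tB_t<\infty$ a.s.\ by \eqref{sum}. Thus the series of continuous functions $\sum_{t\ge1}(\tilde\ell_t-\ell_t)$ converges uniformly on $U$. Its partial sums are the $D_n$. \done

\proofof{Lemma \ref{Lident}}

Write $h_t=h_t(\theta_0)$. The variable $\varepsilon_t$ is independent of $(w_t,w_{t+1},h_t)$. By Fubini's theorem, an a.s.\ identity among these variables therefore remains true with $\varepsilon_t$ replaced by a constant $e$, for almost every $e$ under the law of $\varepsilon_t$.

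We first show that $1,w_t,h_t$ are linearly independent. Item 4 of Assumptions \ref{A1} and stationarity show that $1,w_t,w_{t+1}$ are. A dependence would thus give $h_t=p+qw_t$, for all $t$ by stationarity. The recursion would then give, for some $e$,
\[
p+qw_{t+1}=g(e;\theta_0)+\lambda_0w_t+c(e;\theta_0)(p+qw_t)\quad\text{a.s.}
\]
Comparing coefficients gives $q=0$ and then $\lambda_0=0$. So $h_t$ is constant and $\lambda_0=0$, which is the excluded case.

Now let $h_t(\theta)=h_t$ a.s.\ for one $t$, and hence for all $t$. Subtracting the two recursions gives, for almost every $e$,
\begin{equation}
[g(e;\theta)-g(e;\theta_0)]+(\lambda-\lambda_0)w_t+[c(e;\theta)-c(e;\theta_0)]h_t=0\quad\text{a.s.}
\label{diff}
\end{equation}
All three coefficients must vanish, and item 2 of Assumptions \ref{A1} gives $\theta=\theta_0$. \done

\proofof{Proposition \ref{Pcons}}

Put $y_t(\theta)=\log\{\sigma_t^2(\theta_0)/\sigma_t^2(\theta)\}$ and
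\begin{equation}
f_t(\theta)=\ell_t(\theta)-\ell_t(\theta_0)=y_t(\theta)+\varepsilon_t^2\big(1-e^{y_t(\theta)}\big),
\label{f}
\end{equation}
so that
\begin{equation}
Q_n(\theta):=n\big[\tilde L_n(\theta)-\tilde L_n(\theta_0)\big]
=\sum_{t=1}^nf_t(\theta)+D_n(\theta)-D_n(\theta_0).
\label{Q}
\end{equation}
On $\Theta$, the function $f_t$ is bounded above by the integrable variable $\varepsilon_t^2+\frac2\delta\log(h_t(\theta_0)/\underline\omega)$. Since $y_t$ is $\G_{t-1}$-measurable,
\begin{equation}
E[f_t(\theta)\mid\G_{t-1}]=\varphi(y_t(\theta)),\qquad\varphi(y)=1+y-e^y .
\label{phi}
\end{equation}

Let $\theta\ne\theta_0$. As $\varphi(0)=0$ and $\varphi<0$ elsewhere, Lemma \ref{Lident} gives $Ef_t(\theta)\in[-\infty,0)$. By continuity and monotone convergence, $E\sup_Uf_t<0$ for some neighborhood $U$ of $\theta$. The $D_n$ are a.s.\ uniformly bounded by Lemma \ref{Lstart}, so \eqref{Q} and the ergodic theorem give $\sup_UQ_n\to-\infty$ a.s. Since $Q_n(\hat\theta_n)\ge0$, a.s.\ $\hat\theta_n\notin U$ for all large $n$. For each $r>0$, finitely many such $U$ cover $\{\theta\in\Theta:|\theta-\theta_0|\ge r\}$. Hence $\hat\theta_n\to\theta_0$ a.s. \done

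\proofof{Lemma \ref{Lquad}}

We have $y_t(\theta_0)=0$ and $\nabla y_t(\theta_0)=-d_t$, so \eqref{f} gives $\nabla f_t(\theta_0)=(\varepsilon_t^2-1)d_t$. Let $H_t=\nabla^2\ell_t(\theta_0)$. By Taylor's formula and item 3 of Assumptions \ref{A2}, for all $v$ in a fixed ball around $0$,
\begin{equation}
\big|f_t(\theta_0+v)-(\varepsilon_t^2-1)v'd_t-\tfrac12v'H_tv\big|\le M_t|v|^3 .
\label{taylor}
\end{equation}
Here $M_t$ is the sum of the suprema in that item, so it is stationary, ergodic and integrable.

To find $EH_t$, condition on $\G_{t-1}$ in \eqref{taylor}. The linear term drops out because $d_t$ is $\G_{t-1}$-measurable, and \eqref{phi} leaves
\[
\big|\varphi(y_t(\theta_0+v))-\tfrac12v'E[H_t\mid\G_{t-1}]v\big|\le E[M_t\mid\G_{t-1}]\,|v|^3\quad\text{a.s.}
\]
Replace $v$ by $v/k$, multiply by $k^2$ and let the integer $k$ tend to infinity. Since $\varphi(y)\sim-y^2/2$ at $0$ and $k\,y_t(\theta_0+v/k)\to-v'd_t$, we obtain $v'E[H_t\mid\G_{t-1}]v=-(v'd_t)^2$ a.s. Hence $EH_t=-J$.

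By the ergodic theorem, a.s.\ $n^{-1}\sum_{t=1}^nH_t\to-J$ and $n^{-1}\sum_{t=1}^nM_t$ is bounded. Sum \eqref{taylor} with $v=v_n/\sqrt n$. As $|v_n|^3/\sqrt n=o(|v_n|^2)$, this gives
\[
\sum_{t=1}^nf_t(\theta_0+v_n/\sqrt n)=v_n'Jz_n-\tfrac12v_n'Jv_n+o(|v_n|^2).
\]
By Lemma \ref{Lstart}, the rest of \eqref{Q} satisfies
\[
D_n(\theta_0+v_n/\sqrt n)-D_n(\theta_0)\longrightarrow D(\theta_0)-D(\theta_0)=0 .
\]
The exceptional null set does not depend on the sequence $v_n$. \done

\proofof{Proposition \ref{Pnorm}}

The vectors $(\varepsilon_t^2-1)d_t$ are stationary ergodic martingale differences for $\{\G_t\}_t$, with covariance $(\kappa-1)J$. Hence $z_n=o(\sqrt n)$ a.s., and $z_n$ converges in distribution to $\mathcal{N}(0,(\kappa-1)J^{-1})$. This is the limit law in the statement.

Since $\theta_0$ is interior, $\lambda_0>0$ and Proposition \ref{Pcons} applies. So $\hat v_n:=\sqrt n(\hat\theta_n-\theta_0)=o(\sqrt n)$ a.s. Moreover, $\theta_0+z_n/\sqrt n$ lies in $\Theta$ for large $n$. Applying Lemma \ref{Lquad} to $\hat v_n$ and to $z_n$, we get a.s., for large $n$,
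\[
0\le Q_n(\hat\theta_n)-Q_n(\theta_0+z_n/\sqrt n)
=-\tfrac12(\hat v_n-z_n)'J(\hat v_n-z_n)+o\big(1+|\hat v_n|^2+|z_n|^2\big).
\]
The matrix $J$ is positive definite and $|\hat v_n|^2\le2|\hat v_n-z_n|^2+2|z_n|^2$. It follows that $|\hat v_n-z_n|^2=o(1+|z_n|^2)$ a.s. As $z_n$ is bounded in probability, $\hat v_n-z_n\to0$ in probability. Thus $\hat v_n$ has the same limit law as $z_n$. \done

\begin{thebibliography}{99}

\bibitem[Berkes et al.(2003)]{BHK}
Berkes, I., Horv\'ath, L., Kokoszka, P., 2003. GARCH processes: structure and estimation. \emph{Bernoulli} 9, 201--227.

\bibitem[Billingsley(1961)]{Bill}
Billingsley, P., 1961. The Lindeberg--L\'evy theorem for martingales. \emph{Proceedings of the American Mathematical Society} 12, 788--792.

\bibitem[Bollerslev(1986)]{Boll}
Bollerslev, T., 1986. Generalized autoregressive conditional heteroskedasticity. \emph{Journal of Econometrics} 31, 307--327.

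\bibitem[Diop and Kengne(2021)]{DK}
Diop, M.L., Kengne, W., 2021. Inference and model selection in general causal time series with exogenous covariates. arXiv:2102.02870.

\bibitem[Drost and Klaassen(1997)]{DrK}
Drost, F.C., Klaassen, C.A.J., 1997. Efficient estimation in semiparametric GARCH models. \emph{Journal of Econometrics} 81, 193--221.

\bibitem[Engle(1982)]{Engle}
Engle, R.F., 1982. Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. \emph{Econometrica} 50, 987--1007.

\bibitem[Francq and Thieu(2019)]{FT}
Francq, C., Thieu, L.Q., 2019. QML inference for volatility models with covariates. \emph{Econometric Theory} 35, 37--72.

\bibitem[Francq and Zako\"ian(2004)]{FZ}
Francq, C., Zako\"ian, J.-M., 2004. Maximum likelihood estimation of pure GARCH and ARMA-GARCH processes. \emph{Bernoulli} 10, 605--637.

\bibitem[Frederiksen and Vilandt(2026)]{FV}
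Frederiksen, J.F., Vilandt, F., 2026. Two-Slope A-GARCH: quasi maximum likelihood estimation and empirical evidence. arXiv:2610.40047.

\bibitem[Han and Kristensen(2014)]{HK}
Han, H., Kristensen, D., 2014. Asymptotic theory for the QMLE in GARCH-X models with stationary and nonstationary covariates. \emph{Journal of Business \& Economic Statistics} 32, 416--429.

\bibitem[Li et al.(2026)]{LCXJ}
Li, M., Chen, Y., Xu, Y., Jiang, F., 2026. A semiparametric real-time GARCH model with nonstationary variance. arXiv:2610.36739.

\bibitem[Nana, Korn and Erlwein-Sayer(2013)]{NKE}
Nzouankeu Nana, G.-A., Korn, R., Erlwein-Sayer, C., 2013. GARCH-extended models: theoretical properties and applications. arXiv:1307.6685.

\bibitem[Petersen(1983)]{Petersen}
Petersen, K., 1983. \emph{Ergodic Theory}. Cambridge University Press.

\bibitem[Pollard(1984)]{Pollard}
Pollard, D., 1984. \emph{Convergence of Stochastic Processes}. Springer.

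\bibitem[Straumann and Mikosch(2006)]{SM}
Straumann, D., Mikosch, T., 2006. Quasi-maximum-likelihood estimation in conditionally heteroscedastic time series: a stochastic recurrence equations approach. \emph{Annals of Statistics} 34, 2449--2495.

\bibitem[van der Vaart(1998)]{vdV}
van der Vaart, A.W., 1998. \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[Vervaat(1979)]{Vervaat}
Vervaat, W., 1979. On a stochastic difference equation and a representation of non-negative infinitely divisible random variables. \emph{Advances in Applied Probability} 11, 750--783.

\bibitem[Wald(1949)]{Wald}
Wald, A., 1949. Note on the consistency of the maximum likelihood estimate. \emph{Annals of Mathematical Statistics} 20, 595--601.

\bibitem[Wintenberger(2013)]{Wint}
Wintenberger, O., 2013. Continuous invertibility and stable QML estimation of the EGARCH(1,1) model. \emph{Scandinavian Journal of Statistics} 40, 846--867. arXiv:1211.3292.

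\end{thebibliography}

\end{document}
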